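\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{No-Regret Learning Can Reach Equilibrium in Every Stabilizing Convex Game with Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers online games whose costs and coupled constraints vary with time and whose players communicate over a connected graph. No-regret learning is known to reach equilibrium when such a game settles down to a strongly monotone limit, at a speed matched to the stepsizes. Both restrictions are removed here. One deterministic algorithm is constructed whose individual regrets are within an arbitrarily slowly growing factor of $\sqrt T$ on every sequence of convex games. Its constraint violation, counted without cancellation, is $\mathcal O(\sqrt T\log T)$ whenever a feasible comparator exists. If the games converge, at any speed, to any convex game with a continuous pseudo-gradient and a Slater point, then the actions actually played converge to one connected component of its variational equilibria. No monotonicity, potential or genericity is assumed. The key is that a region of nonzero fixed point index can confine the play without increasing the order of any player's regret. Last-iterate rates and a payoff-based version are also obtained.
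\end{abstract}

\begin{IEEEkeywords}
Online game, generalized Nash equilibrium, non-monotone game, last-iterate convergence, fixed point index, bandit feedback.
\end{IEEEkeywords}

\section{Introduction}
Players who repeatedly compete for shared resources in a changing environment ask two things of a learning rule. It should keep each player's regret small whatever the environment does. It should also lead to a generalized Nash equilibrium (GNE) if the environment eventually settles down.

These two goals were studied together by Duvocelle et al.\ \cite{duv}, and under time-varying coupled constraints by Meng et al.\ \cite{meng}. The convergence theorem of \cite{meng} requires a strongly monotone limit game. It also requires summability conditions that tie the stepsizes to the speed of stabilization. Without such structure, the relation between no-regret learning and equilibrium convergence is singled out in \cite{meng} as a basic difficulty.

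Related results rely on similar structure. For time-varying games, they cover bilinear zero-sum games with summable perturbations \cite{feng}, and give variation-dependent bounds for zero-sum, strongly monotone and related problems \cite{ana,had}. For static games, optimal regret has been combined with last-iterate convergence under monotonicity \cite{cai} and, with bandit feedback, under strong monotonicity \cite{ba}. Recent methods for variational GNEs likewise assume a monotone pseudo-gradient \cite{tk,th}.

For general games, several impossibility theorems are known. Convergence to Nash equilibrium can fail for every stationary uncoupled dynamics \cite{hart}, and for every continuous memoryless dynamics on the strategy space \cite{mil}. Regularized learning cannot make a mixed equilibrium asymptotically stable \cite{mix}. Positive results come from search. Regret testing \cite{fy,gl} and calibration \cite{kf} lead to Nash equilibria of a fixed finite game in various senses. Simplicial methods \cite{eaves} approach the fixed points of any continuous map, but carry no regret guarantee.

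Searching for an equilibrium and then playing it does not solve the present problem. Even the exact equilibrium of the limit game can have regret $T/\log T$ if the games converge slowly (Section~\ref{sec:ex}). Switching to an ordinary no-regret rule whenever the regret grows does not solve it either, since that rule may leave the equilibrium after every switch. Regret must be controlled from inside a shrinking neighborhood of an equilibrium that may be unstable.

This paper shows how to do so. The players run gradient descent on virtual actions. When the virtual profile lies outside a region of nonzero fixed point index, a homotopy argument produces a point on the boundary of the region that performs at least as well, for any prescribed positive weighting of the players. Adapting the weights then controls all individual regrets at once. The regions themselves are found by grid refinement with backtracking. The contributions are as follows.
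\begin{itemize}
\item[1)] An algorithm is given with regrets $\mathcal O(\omega(T)\sqrt T)$, where $\omega$ grows as slowly as desired, and violation $\mathcal O(\sqrt T\log T)$ (Theorem~\ref{thm1}). The bounds stated in \cite{meng} are $\mathcal O(T^{1/2+a})$, $a>0$, and $\mathcal O(T^{3/4})$, the latter for a measure that allows cancellation.
\item[2)] The same algorithm converges in the last iterate for every limit game and every speed of stabilization (Theorem~\ref{thm2}). This is the main result. Without coupled constraints, it gives each player $\mathcal O(\sqrt T)$ regret even against opponents who abandon the algorithm (Corollary~\ref{cor1}). A convergence rate is given in Theorem~\ref{thm3}.
\item[3)] With function values only, almost sure convergence holds for all stabilizing games with Lipschitz costs. Regrets and violation are then $\mathcal O(T^{3/4})$ up to logarithms (Theorem~\ref{thm4}).
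\end{itemize}

The generality has a price. The algorithm uses memory and communication, which is why \cite{hart,mil,mix} do not apply. The players relay their feedback, whereas in \cite{meng} they exchange only multipliers. A round may also require solving a fixed point problem, and no computational efficiency is claimed. Finding fixed points from queries already takes exponentially many of them in the dimension \cite{hpv}.

Several ingredients are classical. The stability of sets with nonzero index goes back to O'Neill \cite{oneill}, and subdivision guided by degree appears in \cite{kear}. The residual is that of feasible direction methods \cite{polak}. The weighting of players follows Blackwell \cite{black}, the exponential multiplier is due to Sinha and Vaze \cite{sv}, and delays are handled by interleaving \cite{wo}. Replacing a learner's proposal by a point of a convex set is a standard reduction \cite{co}. The new step is Lemma~\ref{lem:steer}, which does this for nonconvex regions around possibly unstable equilibria.

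Section~\ref{sec:pre} gives the setting. Section~\ref{sec:reg} presents the algorithm and bounds its regret, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:pay} treats payoff feedback. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:end} concludes.

{\em Notations.} The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $Y$ is $\Pi_Y$, and $[a]_+=\max\{a,0\}$. Write $[N]=\{1,\ldots,N\}$. The $i$th unit vector is ${\bf e}_i$, and $\bf 1$ is the all-ones vector. For subsets of the joint action set $X$, openness, the closure $\overline U$ and the boundary $\partial U$ are relative to $X$. In particular, $\partial X=\emptyset$.

\section{Preliminaries}\label{sec:pre}
\subsection{Graph Theory}
The $N$ players are the vertices of a connected undirected graph whose diameter is at most a known integer $D\geq1$. After each round, every player sends its neighbors its own feedback and any feedback it has newly received. The feedback of round $t$ is therefore known to all before round $t+D$. Every player runs the same computation on this common information, breaks ties by a common rule, and plays its own component of the result.

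\subsection{Problem Formulation}
Player $i$ chooses $x_{i,t}\in X_i$. The set $X=X_1\times\cdots\times X_N\subset\mathbb R^n$ is known to all and contains more than one point. In round $t$, player $i$ has cost $J_{i,t}(x)$. The coupled constraint is $g_t(x)=\sum_ig_{i,t}(x_i)\leq0$, with components $g_t^1,\ldots,g_t^m$. Put
\begin{align*}
F_t(x)&=(\nabla_1J_{1,t}(x),\ldots,\nabla_NJ_{N,t}(x)),\\
h_t(x)&=\max_j\,[g^j_t(x)]_+,\qquad \Omega_t=\{x\in X:h_t(x)=0\}.
\end{align*}
After playing, player $i$ observes $\nabla_iJ_{i,t}(x_t)$, $g_{i,t}(x_{i,t})$ and $\nabla g_{i,t}(x_{i,t})$.

\begin{assumption}\label{as1}
Each $X_i$ is compact and convex. Each $J_{i,t}(\cdot,x_{-i})$ and each $g_t^j$ is convex and differentiable. For known $R,M\geq1$, the diameter of $X$ is at most $R$, and $\|F_t\|$, $|g_t^j|$ and $\|\nabla g_t^j\|$ are at most $M$ on $X$.
\end{assumption}

Let $Z_i(T)$ be the set of $z_i$ with $(z_i,x_{-i,t})\in\Omega_t$ for all $t\leq T$. The regret of \cite{meng} and the constraint violation are
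\begin{align*}
Reg_i(T)&=\sup_{z_i\in Z_i(T)}\sum_{t=1}^T\big[J_{i,t}(x_t)-J_{i,t}(z_i,x_{-i,t})\big],\\
Vio(T)&=\sum_{t=1}^Th_t(x_t).
\end{align*}
The measure $\|[\sum_tg_t(x_t)]_+\|$ of \cite{meng} is at most $\sqrt m\,Vio(T)$. Call the horizon $T$ {\em feasible} if some $Z_i(T)$ is nonempty, as is implicit in \cite{meng}, or if $\bigcap_{t\leq T}\Omega_t$ is nonempty.

The next assumption is used only for convergence.

\begin{assumption}\label{as2}
There is a limit game with a continuous pseudo-gradient $F$ and convex, continuously differentiable constraints $g^j$, such that
\begin{align*}
\Delta_t:=\sup_{x\in X,\,j}\big\{&\|F_t(x)-F(x)\|+|g_t^j(x)-g^j(x)|\\
&+\|\nabla g_t^j(x)-\nabla g^j(x)\|\big\}\to0.
\end{align*}
Moreover, there are $x^\circ\in X$ and $\sigma>0$ with $g^j(x^\circ)\leq-\sigma$ for all $j$.
\end{assumption}

The first two terms of $\Delta_t$ express the stabilization notion of \cite{meng}. The third tends to zero automatically if the constraint functions are convex and differentiable, and converge pointwise, on an open convex neighborhood of $X$ in $\mathbb R^n$ \cite[Theorem 25.7]{rock}. The players know none of $F$, $g$, $x^\circ$, $\sigma$ and $\Delta_t$.

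Define $h$ and $\Omega$ from $g$ as above. The set of variational GNEs of the limit game is
\[
S=\{x\in\Omega:\langle F(x),z-x\rangle\geq0\ \text{for all } z\in\Omega\}.
\]

\subsection{Fixed Point Index}
Let $U\subseteq X$ be open, and let $b:\overline U\to X$ be continuous with no fixed point on $\partial U$. The fixed point index $\ind(b,U)$ is an integer with the following properties \cite[Section 11]{amann}.
\begin{itemize}
\item[(I1)] $\ind(b,X)=1$.
\item[(I2)] If finitely many disjoint open subsets $U_j$ of $U$ together contain all fixed points of $b$, then $\ind(b,U)=\sum_j\ind(b,U_j)$. In particular, the index is zero if $b$ has no fixed point.
\item[(I3)] The index is constant along any homotopy of maps $\overline U\to X$ that have no fixed point on $\partial U$.
\end{itemize}

\section{Regret Minimization}\label{sec:reg}
\begin{definition}
A {\em trap} is a pair $(U,b)$, where $U\subseteq X$ is open and connected, $b:\overline U\to X$ is continuous with no fixed point on $\partial U$, and $\ind(b,U)\neq0$.
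\end{definition}

The vector $b(x)-x$ will be a conjectured direction of improvement at $x$. The next lemma shows that a weighted displacement from any outside point can be aligned with such a direction.

\begin{lemma}\label{lem:steer}
Let $(U,b)$ be a trap, $y\in X\setminus\overline U$ and $w\in(0,1]^N$. Then there are $x\in\partial U$ and $\beta>0$ such that
\begin{align}\label{eq:steer}
w_i(x_i-y_i)=\beta\,(b_i(x)-x_i)\quad\text{for all } i\in[N].
\end{align}
\end{lemma}

{\em Proof:} Define $f$ by $f_i(x)=(1-w_i)x_i+w_iy_i$. Since $X$ is a product of convex sets, $f$ maps $X$ into $X$. Its only fixed point is $y\notin\overline U$, so $\ind(f,U)=0\neq\ind(b,U)$. By (I3), the map $(1-\vartheta)b+\vartheta f$ has a fixed point $x\in\partial U$ for some $\vartheta\in[0,1]$. Neither $b$ nor $f$ has one there, so $0<\vartheta<1$. This gives (\ref{eq:steer}) with $\beta=(1-\vartheta)/\vartheta$. \hfill$\blacksquare$

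Traps are built from the function
\begin{align}\label{eq:psi}
\psi_t(x,z)={}&\max\Big\{\langle F_t(x),z-x\rangle,\nonumber\\
&\ \max_j\big[g_t^j(x)+\langle\nabla g_t^j(x),z-x\rangle\big]\Big\}-h_t(x).
\end{align}
It is convex in $z$ and vanishes at $z=x$. Playing $x$ in round $t$ reveals the whole function $\psi_t(x,\cdot)$. Let $\xi_t(x)$ be the gradient of a most violated constraint if $h_t(x)>0$, and zero otherwise. It is a subgradient of $h_t$ at $x$.

For each integer $l\geq0$, fix a maximal subset $P_l$ of $X$ whose points are at least $2^{-l}$ apart. The cells $O_u=\{x\in X:\|x-u\|<2^{-l}\}$, $u\in P_l$, cover $X$. For $U\subseteq X$, let $P_l(U)$ consist of those $u\in P_l$ whose cells meet $\overline U$. By comparison of volumes, if $U$ lies in a ball of radius $a\geq2^{-l}$, then
\begin{align}\label{eq:count}
|P_l(U)|\leq(5a2^l)^n.
\end{align}

Algorithm~\ref{alg1} has two parameters: a number $\gamma>0$ and a nondecreasing function $\omega\geq1$. For a power of two $\tau$, {\em epoch} $\tau$ consists of rounds $\tau,\ldots,2\tau-1$. Put $C_0=16DM^2R^2$ and
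\begin{align*}
&\theta_k=2^{-\gamma k},\qquad \alpha=\tau^{-1/2},\qquad B=6NC_0\sqrt\tau,\\
&W_\tau=\Big\{w\in\mathbb R^N:\sum_iw_i=1,\ w_i\geq\frac1{N\tau}\Big\}.
\end{align*}
The common multiplier in round $t$ of epoch $\tau$ is
\begin{align}\label{eq:lam}
\lambda_t=\omega(\tau)\exp(Q_{t-D}/B),\qquad Q_t=\sum_{\tau\leq t'\leq t}h_{t'}(x_{t'}).
\end{align}
The algorithm starts with the first epoch $\tau\geq2$ for which $|P_0|\leq\sqrt\tau$ and $\sqrt\tau+D<\tau$. Earlier play is arbitrary.

\begin{algorithm}[t]
\caption{Online Learning Confined by Traps}\label{alg1}
The players maintain a stack of traps.

{\bf Initialization:} The stack holds only the {\em root}, at level $0$. It consists of $X$ and a constant map, and is never removed.

{\bf Scan:} At the start of epoch $\tau$, let $(U,b)$ be the top trap and $k$ its level.
\begin{itemize}
\item[1)] Take the largest $l$ with $|P_l(U)|\leq\sqrt\tau$, and call $\eta=2^{-l}$ the {\em mesh}. Play each $u\in P_l(U)$ once, then repeat the last point $D$ times.
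\item[2)] If $u$ was first played in round $t$ of this scan, put $\psi_u=\psi_t(u,\cdot)$, and let $z_u$ minimize $\psi_u$ over $X$. {\em Mark} $u$ if $\psi_u(z_u)\geq-\theta_{k+1}$. Let $V$ be the union of the cells of marked points. For $x\in\overline U$, set
\[
b'(x)=\frac{\sum_{u\in P_l(U)}[\eta-\|x-u\|]_+\,z_u}{\sum_{u\in P_l(U)}[\eta-\|x-u\|]_+}.
\]
\item[3)] If $V$ has a connected component $U'$ such that $\overline{U'}\subseteq U$ and $(U',b')$ is a trap, push one such trap to level $k+1$. Otherwise pop $(U,b)$, unless it is the root.
\end{itemize}

{\bf Ordinary rounds:} These fill the rest of the epoch. In the first $D$ of them, $y_t$ is a fixed element of $X$ and $w_t={\bf1}/N$.
\begin{itemize}
\item[4)] If $t-D$ was an ordinary round of this epoch, played under the current top trap, and $s_{t-D}>0$, pop that trap. This is called an {\em alarm}.
\item[5)] Let $(U,b)$ now be the top trap. If $y_t\in\overline U$, play $x_t=y_t$. Otherwise play a point $x_t\in\partial U$ given by Lemma~\ref{lem:steer} for $y_t$ and $w_t$.
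\item[6)] When the feedback has arrived, compute
\begin{align*}
v_t&=F_t(x_t)+\lambda_t\xi_t(x_t),\\
\rho_{i,t}&=\langle v_{i,t},x_{i,t}-y_{i,t}\rangle,\qquad s_t=\langle w_t,\rho_t\rangle,\\
y_{i,t+D}&=\Pi_{X_i}(y_{i,t}-\alpha v_{i,t}/\lambda_t),\\
w_{t+D}&=\Pi_{W_\tau}(w_t+\alpha\rho_t/\lambda_t).
\end{align*}
\end{itemize}
\end{algorithm}

The number $\rho_{i,t}$ is the linearized loss that player $i$ suffers by playing $x_{i,t}$ instead of its virtual action $y_{i,t}$. If $y_t\in\overline U$, then $s_t=0$. Otherwise (\ref{eq:steer}) gives
\begin{align}\label{eq:s}
s_t=\beta\langle v_t,b(x_t)-x_t\rangle,\qquad\beta>0.
\end{align}
An alarm thus occurs only when the conjectured direction turns out to be wrong. At most one trap is pushed per epoch, so all levels in epoch $\tau$ are at most $\log_2\tau$. In the analysis, $v_t$ is defined by the same formula in scan rounds.

\begin{lemma}\label{lem:lin}
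Let Assumption~\ref{as1} hold. Let $I=\{\tau,\ldots,t^*\}$ be an initial segment of epoch $\tau$, let $I_o$ be the set of its ordinary rounds, and put $\bar\lambda=\omega(\tau)\exp(Q_{t^*}/B)$. Then, for all $i$ and $z_i\in X_i$,
\begin{align}
\sum_{t\in I_o}\rho_{i,t}&\leq C_0\bar\lambda\sqrt\tau,\label{eq:rho}\\
\sum_{t\in I}\langle v_{i,t},x_{i,t}-z_i\rangle&\leq C_0\bar\lambda\sqrt\tau.\label{eq:lin}
\end{align}
\end{lemma}

{\em Proof:} See Appendix~\ref{ap:lin}. \hfill$\blacksquare$

\begin{theorem}\label{thm1}
Under Assumption~\ref{as1}, Algorithm~\ref{alg1} satisfies
\[
Reg_i(T)=\mathcal O(\omega(T)\sqrt T),\qquad Vio(T)=\mathcal O(\sqrt T\log T)
\]
for every player and every feasible horizon $T$. The constants do not depend on the sequence of games.
\end{theorem}

{\em Proof:} Let $I$ be the part of epoch $\tau$ up to round $T$, and abbreviate $\omega=\omega(\tau)$. Since $Q_t-Q_{t-D}\leq DM\leq B$,
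\[
\omega\big[\exp(Q_t/B)-\exp(Q_{t-1}/B)\big]\leq3\lambda_th_t(x_t)/B.
\]
Hence $\sum_{t\in I}\lambda_th_t(x_t)\geq B(\bar\lambda-\omega)/3$.

If $z_i\in Z_i(T)$, convexity gives
\begin{align}\label{eq:cvx}
\langle v_{i,t},x_{i,t}-z_i\rangle\geq{}&J_{i,t}(x_t)-J_{i,t}(z_i,x_{-i,t})\nonumber\\&+\lambda_th_t(x_t).
\end{align}
In this case, let $E$ be the regret against $z_i$ over $I$. If $z\in\bigcap_{t\leq T}\Omega_t$, then $\langle v_t,x_t-z\rangle\geq\langle F_t(x_t),x_t-z\rangle+\lambda_th_t(x_t)$. In this case, let $E=\sum_{t\in I}\langle F_t(x_t),x_t-z\rangle$ and sum (\ref{eq:lin}) over $i$. In both cases, $E+B(\bar\lambda-\omega)/3\leq B\bar\lambda/6$, that is,
\begin{align}\label{eq:E}
E+B\bar\lambda/6\leq B\omega/3.
\end{align}
So $E\leq B\omega/3$. Since $E\geq-MR\tau$, (\ref{eq:E}) also gives $\bar\lambda\leq2\omega+\sqrt\tau$, and therefore $\sum_{t\in I}h_t(x_t)\leq B\ln(2+\sqrt\tau)$. Summing over the epochs proves both bounds. \hfill$\blacksquare$

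\section{Tracking Nash Equilibria}\label{sec:conv}
Assumptions~\ref{as1} and~\ref{as2} hold throughout this section. Define $\psi$ by (\ref{eq:psi}) with the limit data, and put
\[
r(x)=-\min_{z\in X}\psi(x,z),\qquad\kappa=1+2MR/\sigma.
\]
The {\em residual} $r$ is continuous and nonnegative.

\begin{lemma}\label{lem:res}
For all $x\in X$ and $z\in\Omega$,
\[
h(x)\leq\kappa r(x),\qquad\langle F(x),x-z\rangle\leq\kappa r(x).
\]
Moreover, $r(x)=0$ if and only if $x\in S$.
\end{lemma}

{\em Proof:} See Appendix~\ref{ap:res}. \hfill$\blacksquare$

Thus $\kappa r(x)$ bounds both the infeasibility of $x$ and every player's gain from a feasible deviation.

Say that a scan has {\em error at most} $\varepsilon$ if
\begin{align}\label{eq:err}
|\psi_u(z)-\psi(x,z)|\leq\varepsilon
\end{align}
for every scanned point $u$, all $x\in\overline{O_u}$ and all $z\in X$. Put
\begin{align*}
\bar\Delta_\tau&=(R+2)\sup_{t\geq\tau}\Delta_t,\\
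\mu(\eta)&=\sup\{|\psi(x,z)-\psi(x',z)|:\|x-x'\|\leq\eta,\ z\in X\}.
\end{align*}
For $t\geq\tau$, both $|\psi_t-\psi|$ and $|h_t-h|$ are at most $\bar\Delta_\tau$. A scan with mesh $\eta$ in epoch $\tau$ therefore has error at most $\bar\Delta_\tau+\mu(\eta)$. Call this number its {\em tolerance}. By (\ref{eq:count}), $\eta=\mathcal O(\tau^{-1/(2n)})$, whichever trap is scanned. Since $\psi$ is uniformly continuous, the tolerances tend to zero.

Let $q=2^{-\gamma}$ and $c=q(1-q)/3$, so that $c\leq1/12$. A trap at level $k\geq1$ is {\em sound} if the scan that created it had error at most $c\theta_k$. The root is sound by convention. The players cannot tell whether a trap is sound.

\begin{lemma}\label{lem:scan}
(a) If a scan with error at most $\varepsilon$ pushes $(U,b)$ to level $k$, then
\begin{align}
r(x)&\leq\theta_k+\varepsilon&&\text{for } x\in\overline U,\label{eq:in}\\
\psi(x,b(x))&\leq-\theta_k+\varepsilon&&\text{for } x\in\partial U.\label{eq:bd}
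\end{align}
(b) If a sound trap at level $k$ is scanned with error at most $c\theta_k$, then the scan ends in a push.
\end{lemma}

{\em Proof:} See Appendix~\ref{ap:scan}. \hfill$\blacksquare$

\begin{lemma}\label{lem:perm}
Suppose that a trap is pushed to level $k$ by a scan of tolerance at most $c\theta_k$, in an epoch with $\omega(\tau)\geq4\kappa$. Then it is never popped.
\end{lemma}

{\em Proof:} See Appendix~\ref{ap:perm}. \hfill$\blacksquare$

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1} and~\ref{as2} hold. Run Algorithm~\ref{alg1} with any $\gamma>0$ and any $\omega$ that eventually exceeds $4\kappa$, for instance any $\omega$ tending to infinity. Then there is a nonempty compact connected set $S_0\subseteq S$ such that
\[
\lim_{t\to\infty}\dist(x_t,S_0)=0.
\]
In particular, if $S$ is finite, or more generally totally disconnected, then $x_t$ converges to a variational GNE.
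\end{theorem}

{\em Proof:} Since the tolerances tend to zero, Lemma~\ref{lem:perm} gives the following property.
\begin{itemize}
\item[(P)] For each $k\geq1$, a trap pushed to level $k$ in a sufficiently late epoch is never popped.
\end{itemize}
Let $k_t$ be the level of the top trap in round $t$. Suppose that $k=\liminf_tk_t$ is finite. From some round on, $k_t\geq k$, with equality infinitely often. The stack grows only at the end of a scan, so infinitely many epochs begin with the top at level $k$.

In every sufficiently late such epoch, the scan ends in a push. For $k\geq1$, the alternative is a pop, which would give $k_t<k$. For $k=0$, Lemma~\ref{lem:scan}(b) applies. By (P), one of the traps pushed to level $k+1$ stays there forever. This contradicts the definition of $k$, so $k_t\to\infty$.

Each level $k$ is therefore eventually occupied by one final trap $(U_k,b_k)$, and $\overline{U_{k+1}}\subseteq U_k$. The set $S_0=\bigcap_k\overline{U_k}$ is a decreasing intersection of nonempty compact connected sets, so it is nonempty, compact and connected. The trap $U_k$ is created in an epoch $\tau\geq2^k$, so the errors of the creating scans tend to zero. By (\ref{eq:in}), $r=0$ on $S_0$, and Lemma~\ref{lem:res} gives $S_0\subseteq S$.

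Finally, once $U_k$ has been created, ordinary rounds are played in $\overline{U_k}$ and scan rounds within one mesh of it. The mesh tends to zero. Every accumulation point of $(x_t)$ thus lies in every $\overline{U_k}$, and hence in $S_0$. \hfill$\blacksquare$

\begin{remark}
Under Assumption~\ref{as2}, $x^\circ$ is feasible in all late epochs. The proof of Theorem~\ref{thm1} treats each epoch separately. Hence $Vio(T)=\mathcal O(\sqrt T\log T)$ for every stabilizing sequence, however slowly it converges.
\end{remark}

\begin{corollary}\label{cor1}
For games without coupled constraints, including mixed extensions of finite games, there is a learning rule with communication that has both of the following properties.
\begin{itemize}
\item[1)] Under Assumption~\ref{as1}, a player who uses it has regret $\mathcal O(\sqrt T)$, whatever the others play or report.
\item[2)] If all players use it and Assumption~\ref{as2} also holds, then the play converges to a connected set of Nash equilibria of the limit game.
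\end{itemize}
\end{corollary}

{\em Proof:} Run Algorithm~\ref{alg1} with $g_t\equiv-1$ and $\omega\equiv1$, so that $\lambda_t\equiv1$. Player $i$ computes $y_{i,t}$ and $\rho_{i,t}$ from its own actions and feedback. If (\ref{eq:rho}) fails, or a message is missing or malformed, it plays $y_{i,t}$ in the remaining ordinary rounds of the epoch. It never spends more than $\sqrt\tau+D$ rounds on a scan. Then $\sum_{t\in I_o}\rho_{i,t}\leq C_0\sqrt\tau+MR$ in all circumstances, and (\ref{eq:y}) in Appendix~\ref{ap:lin} gives 1). If all players follow the rule, this safeguard is never triggered, by Lemma~\ref{lem:lin}. The condition $\omega\geq4\kappa$ is used in Lemma~\ref{lem:perm} only when $h_t(x_t)>0$, so the proof of Theorem~\ref{thm2} gives 2). \hfill$\blacksquare$

A rate depends on the size of the set of approximate equilibria. Say that the limit game has {\em covering exponent} $d\geq0$ if, for some $C$ and all $a>0$, the set $\{r\leq a\}$ is covered by $C(1+a^{-d})$ balls of radius $a$. This always holds with $d=n$. It holds with $d=0$ if $S$ is finite and
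\begin{align}\label{eq:eb}
\dist(x,S)=\mathcal O(r(x))\quad\text{on } X.
\end{align}

\begin{theorem}\label{thm3}
In addition to the hypotheses of Theorem~\ref{thm2}, let $F$ and the $\nabla g^j$ be Lipschitz, let $\Delta_t=\mathcal O(t^{-p})$, and let the limit game have covering exponent $d$. If $\gamma<p$ and $\gamma d<1/2$, then
\[
r(x_t)=\mathcal O(t^{-\gamma}).
\]
In particular, if $S$ is finite and (\ref{eq:eb}) holds, then every choice of $\gamma<p$ gives $\|x_t-x^*\|=\mathcal O(t^{-\gamma})$ for some $x^*\in S$. The constants may depend on the sequence of games.
\end{theorem}

{\em Proof:} See Appendix~\ref{ap:rate}. \hfill$\blacksquare$

\begin{remark}
The rate in \cite[Theorem 3]{meng} concerns the squared error of the averaged play, and its exponent is at most $1/4$. When $d=0$, the exponent above has no such ceiling, and it comes arbitrarily close to the best possible value $p$ (Proposition~\ref{prop}). When $d$ is large, it can be smaller than that of \cite{meng}. Choosing $\gamma$ too large forfeits only the rate, since Theorems~\ref{thm1} and~\ref{thm2} hold for every $\gamma$.
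\end{remark}

\section{Payoff-Based Learning}\label{sec:pay}
Now suppose that player $i$ observes only the values of $J_{i,t}$ and $g_{i,t}$ at the profile played.

\begin{assumption}\label{as3}
The set $X$ contains the closed unit ball of $\mathbb R^n$. Each $J_{i,t}$ is $M$-Lipschitz on $X$, and $|J_{i,t}|\leq M$. The games are fixed in advance. The players share independent random vectors $\zeta_t$, uniform on the unit sphere.
\end{assumption}

The first condition is a normalization when $X$ has nonempty interior in $\mathbb R^n$. In epoch $\tau$, put $\delta=\tau^{-1/4}$. The point $x_t$ is now only nominal, and the profile played is
\[
\hat x_t=(1-\delta)x_t+\delta\zeta_t\in X.
\]
For a Lipschitz function $f$, let $\hat\nabla f=(n/\delta)f(\hat x_t)\zeta_t$ be the one-point estimator of \cite{fkm}, and let $\hat\nabla_if$ be its $i$th block. By the divergence theorem, the conditional mean of $\hat\nabla f$ given the past is the average of $\nabla f(x')$ over
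\begin{align}\label{eq:ball}
x'\in\mathcal B_t:=\{(1-\delta)x_t+\delta z:\|z\|\leq1\}.
\end{align}
Every $x'\in\mathcal B_t$ is within $R\delta$ of both $x_t$ and $\hat x_t$. Regret, violation and feasibility of a horizon now refer to $\hat x_t$.

\begin{algorithm}[t]
\caption{Payoff-Based Learning Confined by Traps}\label{alg2}
Run Algorithm~\ref{alg1} with the following changes, starting from an epoch late enough for all scans to fit.
\begin{itemize}
\item[1)] Play $\hat x_t$ instead of $x_t$, and use $h_t(\hat x_t)$ in (\ref{eq:lam}). Set $\alpha=\tau^{-3/4}$ and $B=C_1\tau^{3/4}\ln^2\tau$.
\item[2)] In a scan, take the largest $l$ with $|P_l(U)|\leq\tau^{1/8}$. Use each $u$ as the nominal point for $\lceil\tau^{5/8}\rceil$ rounds. Form $\psi_u$ from the averages of $\hat\nabla_iJ_{i,t}$, $g_t^j(\hat x_t)$ and $\hat\nabla g_t^j$ over these rounds.
\item[3)] In step 6, replace $v_{i,t}$ by $\hat v_{i,t}=\hat\nabla_i(J_{i,t}+\lambda_th_t)$.
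\item[4)] In round $t$, raise an alarm if the sum of $s_{t'}/\lambda_{t'}$ over some interval exceeds $\Theta:=\tau^{3/4}\ln\tau$. Only intervals of ordinary rounds $t'\leq t-D$ of this epoch, played under the current top trap, are considered.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm4}
Let Assumptions~\ref{as1} and~\ref{as3} hold, and let $C_1$ be large enough in terms of $n,N,D,M,R$. Almost surely, Algorithm~\ref{alg2} satisfies
\begin{align*}
Reg_i(T)&=\mathcal O(\omega(T)T^{3/4}\log^2T),\\
Vio(T)&=\mathcal O(T^{3/4}\log^3T)
\end{align*}
over feasible horizons. If Assumption~\ref{as2} also holds and $\omega$ eventually exceeds $4\kappa$, then almost surely $\dist(\hat x_t,S_0)\to0$ for some nonempty compact connected set $S_0\subseteq S$.
\end{theorem}

{\em Proof:} See Appendix~\ref{ap:pay}. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}
Consider a perturbed form of Jordan's game \cite{jordan}. There are three players, $X_i=[-1,1]$, $g_t\equiv-1$, and
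\[
J_{i,t}(x)=x_i(x_{i+1}+\epsilon_t),\qquad\epsilon_t\downarrow0,
\]
with indices modulo $3$. In the limit game, each player wants the sign opposite to that of the next. The cycle is odd, so the origin is the only equilibrium. The Jacobian of $F$ has eigenvalues with real part $-1/2$. Hence the game is not monotone, and the origin is unstable for the gradient flow. Staying at the origin gives each player regret $\sum_{t\leq T}\epsilon_t$, which is of order $T/\log T$ if $\epsilon_t=1/\ln(t+2)$.

Corollary~\ref{cor1} nevertheless gives $x_t\to0$ with regret $\mathcal O(\sqrt T)$. Near the origin $r(x)\geq\|x\|-\|x\|^2$, so (\ref{eq:eb}) holds, and Theorem~\ref{thm3} applies with $d=0$ when $\epsilon_t=t^{-p}$.

The next result shows that three features of Theorems~\ref{thm2} and~\ref{thm3} cannot be improved, even for one player.

\begin{proposition}\label{prop}
Let a deterministic algorithm achieve $\dist(x_t,S)\to0$ whenever Assumptions~\ref{as1} and~\ref{as2} hold with $X=[-1,1]$. Then:
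\begin{itemize}
\item[1)] for some such sequence of games, $x_t$ does not converge to a point;
\item[2)] for some sequence with $\Delta_t\to0$ whose limit has no Slater point, $\dist(x_t,S)\not\to0$;
\item[3)] for each $p>0$, there is a sequence with $\Delta_t=\mathcal O(t^{-p})$ and a strongly convex quadratic limit for which $|x_t-x^*|\neq o(t^{-p})$.
\end{itemize}
\end{proposition}

{\em Proof:} The game is held constant during each of the phases $k=1,2,\ldots$

For 1), use $J_t(x)=(-1)^kx/k$ and $g_t\equiv-1$. End the phase once $x_t$ is within $1/2$ of the minimizer. This must happen, since otherwise the algorithm fails on an eventually constant sequence. The games converge to the zero game, while $x_t$ oscillates.

For 2), use $J_t(x)=-x$ and $g_t(x)=x/k$, and end the phase once $|x_t|\leq1/2$. The limit has $g\equiv0$ and $S=\{1\}$.

For 3), suppose that no such sequence exists. Use $J_t(x)=(x-a_k)^2/2$ and $g_t\equiv-1$, with $a_1=0$. By the supposition, phase $k$ can be ended at an arbitrarily late round $t_k$ with $|x_{t_k}-a_k|\leq t_k^{-p}/2$. Choose $t_1^{-p}\leq1/4$ and $t_{k+1}^{-p}\leq t_k^{-p}/2$, and put $a_{k+1}=a_k+t_k^{-p}$. Then $x^*=\lim_ka_k$ satisfies $t_k^{-p}\leq x^*-a_k\leq2t_k^{-p}$. So $\Delta_t\leq2t^{-p}$ and $|x_{t_k}-x^*|\geq t_k^{-p}/2$, a contradiction. \hfill$\blacksquare$

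\section{Conclusion}\label{sec:end}
For players who can communicate, nearly optimal regret and small constraint violation are compatible with last-iterate convergence in every stabilizing convex game with a Slater point. Monotonicity is replaced by the fixed point index, which every such game has, and knowledge of the stabilization speed is replaced by backtracking. It remains open whether the same guarantees are possible when only multipliers are exchanged, and whether the exponent $3/4$ under payoff feedback can be lowered.

\appendices
\section{Proof of Lemma~\ref{lem:lin}}\label{ap:lin}
Consider projected gradient descent on a convex set of diameter $R'$, with vectors $\ell_t$ and nonincreasing stepsizes $\alpha_t$. Its linear regret is at most
\[
\frac{R'^2}{2\alpha_{\rm last}}+\frac12\sum_t\alpha_t\|\ell_t\|^2,
\]
see \cite{zink}. Apply this to each residue class of $I_o$ modulo $D$, with $\alpha_t=\alpha/\lambda_t$. Within an epoch, $\lambda_t$ is nondecreasing and $1\leq\lambda_t\leq\bar\lambda$. Also $\|v_t\|\leq2M\lambda_t$ and $|s_t|\leq\|\rho_t\|\leq2MR\lambda_t$. For all $z_i\in X_i$ and $w\in W_\tau$, this gives
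\begin{align}
\sum_{t\in I_o}\langle v_{i,t},y_{i,t}-z_i\rangle&\leq(DR^2/2+2M^2)\bar\lambda\sqrt\tau,\label{eq:y}\\
\sum_{t\in I_o}(\langle w,\rho_t\rangle-s_t)&\leq(D+2M^2R^2)\bar\lambda\sqrt\tau.\label{eq:w}
\end{align}
Take $w=(1-1/\tau){\bf e}_i+{\bf1}/(N\tau)$. Then $\|w-{\bf e}_i\|\leq1/\tau$, so $\sum_{t\in I_o}(\rho_{i,t}-\langle w,\rho_t\rangle)\leq2MR\bar\lambda$.

Under the root, $s_t=0$. Under any other trap, at most $D$ rounds of the epoch have $s_t>0$, because the first of them causes an alarm $D$ rounds later unless the epoch has ended. There are at most $\log_2\tau\leq2\sqrt\tau$ such traps. Hence
\begin{align}\label{eq:sums}
\sum_{t\in I_o}s_t\leq4DMR\bar\lambda\sqrt\tau.
\end{align}
Together, these bounds give $\sum_{t\in I_o}\rho_{i,t}\leq9DM^2R^2\bar\lambda\sqrt\tau$, which implies (\ref{eq:rho}).

In an ordinary round, $\langle v_{i,t},x_{i,t}-z_i\rangle=\rho_{i,t}+\langle v_{i,t},y_{i,t}-z_i\rangle$. There are at most $\sqrt\tau+D$ scan rounds, and each contributes at most $2MR\bar\lambda$. With (\ref{eq:y}), the left side of (\ref{eq:lin}) is at most $(9+2.5+4)DM^2R^2\bar\lambda\sqrt\tau$. \hfill$\blacksquare$

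\section{Proof of Lemma~\ref{lem:res}}\label{ap:res}
Fix $x$, and write $h=h(x)$ and $\ell_j(z)=g^j(x)+\langle\nabla g^j(x),z-x\rangle$. By convexity, $\ell_j\leq g^j$.

Take $\beta=h/(h+\sigma+MR)$ and $z'=x+\beta(x^\circ-x)$. Then
\begin{align*}
\langle F(x),z'-x\rangle-h&\leq\beta MR-h=-\beta(h+\sigma),\\
\ell_j(z')-h&\leq(1-\beta)h-\beta\sigma-h=-\beta(h+\sigma).
\end{align*}
So $r(x)\geq\beta(h+\sigma)\geq h/\kappa$.

Next, let $z\in\Omega$ and suppose that $a=\langle F(x),x-z\rangle>0$. Take $\beta=a/(a+\sigma+MR)$ and $z'=(1-\beta)z+\beta x^\circ$. Both $\langle F(x),z'-x\rangle$ and $\ell_j(z')$ are at most $-\beta\sigma$. Since $a\leq MR$, it follows that $r(x)\geq\beta\sigma\geq a/\kappa$.

These two inequalities show that $r(x)=0$ implies $x\in S$. Conversely, let $x\in\Omega$ and $\psi(x,z)<0$. Every constraint active at $x$ has negative derivative in the direction $z-x$, so $x+\beta(z-x)\in\Omega$ for small $\beta>0$. Also $\langle F(x),z-x\rangle<0$. Hence $x\notin S$. \hfill$\blacksquare$

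\section{Proof of Lemma~\ref{lem:scan}}\label{ap:scan}
Consider any scan of a region $U$, with error at most $\varepsilon$ and marking threshold $\theta$. Each point of $\overline V$ lies in the closed cell of a marked point. So (\ref{eq:err}) gives
\begin{align}\label{eq:A}
r(x)\leq\theta+\varepsilon\quad\text{for } x\in\overline V.
\end{align}
If $x\in\overline U\setminus V$, then $b'(x)$ is a convex combination of points $z_u$ with $u$ unmarked and $x\in O_u$. Each of them satisfies $\psi(x,z_u)\leq-\theta+\varepsilon$. By convexity,
\begin{align}\label{eq:B}
\psi(x,b'(x))\leq-\theta+\varepsilon\quad\text{for } x\in\overline U\setminus V.
\end{align}
The set $V$ is a finite union of open convex subsets of $X$. It therefore has finitely many components, each is open, and their boundaries do not meet $V$. Applying (\ref{eq:A}) and (\ref{eq:B}) to the pushed component proves (a).

For (b), let $(U,b)$ be the sound trap, so that $\theta=q\theta_k$ and $\varepsilon=c\theta_k$. By (a),
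\[
\psi(x,b(x))\leq-(1-c)\theta_k\quad\text{on }\partial U.
\]
For the root this holds vacuously. Hence $r\geq(1-c)\theta_k$ on $\partial U$. Since $q+c<1-c$, (\ref{eq:A}) shows that $\overline V$ does not meet $\partial U$. The closed cell of each marked point is connected and meets $\overline U$, so it lies in $U$. Thus $\overline V\subseteq U$.

Since $c<q$, (\ref{eq:B}) gives $\psi(x,b'(x))<0$ on $\overline U\setminus V$. Because $\psi(x,x)=0$, all fixed points of $b'$ lie in $V$. For $x\in\partial U$, the convex function $\psi(x,\cdot)$ is negative on the whole segment from $b(x)$ to $b'(x)$, so this segment avoids $x$. By (I3), $\ind(b',U)=\ind(b,U)\neq0$. By (I2), some component $U'$ of $V$ has $\ind(b',U')\neq0$. It meets all requirements of step 3. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:perm}}\label{ap:perm}
Let $(U,b)$ be the trap. It is sound, and it can be popped only by a scan or by an alarm.

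{\em Scans.} The set $U$ lies in the region whose scan created it, and later epochs allow more scan points. Every scan of $U$ therefore has a mesh no larger than that of the creating scan. Since $\bar\Delta_\tau$ is nonincreasing, its tolerance is at most $c\theta_k$. By Lemma~\ref{lem:scan}(b), it ends in a push.

{\em Alarms.} Let $t$ be any later round, let $x\in\partial U$, and put $\nu=b(x)-x$. By (\ref{eq:in}), (\ref{eq:bd}) and Lemma~\ref{lem:res},
\begin{align*}
\psi_t(x,b(x))&\leq-(1-2c)\theta_k\leq-\theta_k/2,\\
h_t(x)&\leq\kappa(1+c)\theta_k+c\theta_k\leq2\kappa\theta_k.
\end{align*}
The definition (\ref{eq:psi}) then gives
\begin{align}
\langle F_t(x),\nu\rangle&\leq h_t(x)-\theta_k/2,\label{eq:F}\\
\langle\xi_t(x),\nu\rangle&\leq-\theta_k/2\quad\text{if } h_t(x)>0.\label{eq:xi}
\end{align}
If $h_t(x)=0$, then $\xi_t(x)=0$ and $\langle F_t(x)+\lambda_t\xi_t(x),\nu\rangle<0$. If $h_t(x)>0$, the same quantity is at most $2\kappa\theta_k-\lambda_t\theta_k/2\leq0$. By (\ref{eq:s}), $s_t\leq0$ in every ordinary round played under this trap, so no alarm occurs. \hfill$\blacksquare$

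\section{Proof of Theorem~\ref{thm3}}\label{ap:rate}
Let $U_k$ be the final traps from the proof of Theorem~\ref{thm2}. Let $U_k$ be created in epoch $\tau_k\geq2^k$, by a scan of tolerance $\varepsilon_k$. Put $a_k=\theta_k+\varepsilon_k$, so that $a_k\to0$. By (\ref{eq:in}), $\overline{U_k}\subseteq\{r\leq a_k\}$. The covering condition and (\ref{eq:count}) give
\[
|P_l(U_k)|\leq2C\,2^{\gamma dk}(5a_k2^l)^n\quad\text{if } 2^{-l}\leq a_k.
\]
Every scan of $U_k$ is allowed at least $2^{k/2}$ points, and $\gamma d<1/2$. Its mesh is therefore $o(a_k)$ as $k\to\infty$, uniformly over these scans. The Lipschitz hypotheses give $\mu(\eta)=\mathcal O(\eta)$. Also, $\bar\Delta_\tau=\mathcal O(2^{-pk})=o(\theta_k)$ for $\tau\geq2^k$. Hence every scan of $U_k$ has tolerance $o(a_k)$.

One of these scans creates $U_{k+1}$, so
\[
a_{k+1}/\theta_{k+1}\leq1+o(1)\,a_k/\theta_k.
\]
It follows that $a_k=\mathcal O(\theta_k)$, and that every scan of $U_k$ has tolerance $o(\theta_k)$.

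The trap $U_k$ is on top at the start of epoch $2\tau_k$. It is never popped, so the scan in that epoch ends in a push. For large $k$, Lemma~\ref{lem:perm} shows that the pushed trap is final. Thus $\tau_{k+1}=2\tau_k$ for large $k$, and $\tau_k=\mathcal O(2^k)$. Every point played in epoch $2\tau_k$ is within one mesh of $\overline{U_k}$. In that epoch,
\[
r(x_t)\leq a_k+o(\theta_k)=\mathcal O(2^{-\gamma k})=\mathcal O(t^{-\gamma}).
\]
The last assertion follows from (\ref{eq:eb}) and Theorem~\ref{thm2}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm4}}\label{ap:pay}
Let $v_t$ now denote the conditional mean of $\hat v_t$ given the past. By (\ref{eq:ball}), it is the average of $F_t(x')+\lambda_t\xi_t(x')$ over $x'\in\mathcal B_t$. Put $\chi_t=(\hat v_t-v_t)/\lambda_t$. These are martingale differences of norm $\mathcal O(\tau^{1/4})$.

Call an epoch {\em good} if the following two statements hold.
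\begin{itemize}
\item[(G1)] Each coordinate of each scan average is within $\tau^{-1/32}$ of the average of its conditional means.
\item[(G2)] Over the ordinary rounds, all partial sums of the following are at most $\Theta/2$ in absolute value: each coordinate of $\chi_t$, each $\langle\chi_{i,t},x_{i,t}\rangle$, and $\sum_iw_{i,t}\langle\chi_{i,t},x_{i,t}-y_{i,t}\rangle$.
\end{itemize}
By Azuma's inequality and a union bound, an epoch fails to be good with probability at most
\[
\mathcal O(\tau)\big[\exp(-c'\tau^{1/16})+\exp(-c'\ln^2\tau)\big]
\]
for some $c'>0$. This is summable over the epochs. Almost surely, all but finitely many epochs are good, and the others contribute a finite amount to regret and violation.

{\em Regret and violation.} Fix an initial segment $I$ of a good epoch, and use the notation of Lemma~\ref{lem:lin}. Since $\lambda_t$ is positive and nondecreasing, summation by parts gives, for any reals $a_t$,
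\begin{align}\label{eq:abel}
\sum_{t\in I_o}\lambda_ta_t\leq\bar\lambda\max_{t'}\Big[\sum_{t\in I_o,\,t\geq t'}a_t\Big]_+.
\end{align}
The ordinary rounds played under one trap form an interval. By the alarm rule, the sum of $s_t/\lambda_t$ over any subinterval is at most $\Theta+\mathcal O(\tau^{1/4})$, where the last term accounts for the final $D$ rounds. At most $\log_2\tau$ traps other than the root are used. So (\ref{eq:abel}) gives
\[
\sum_{t\in I_o}s_t\leq\mathcal O(\bar\lambda\Theta\log\tau),
\]
which replaces (\ref{eq:sums}). With $\alpha=\tau^{-3/4}$ and $\hat v_t$ in place of $v_t$, the right sides of (\ref{eq:y}) and (\ref{eq:w}) become $\mathcal O(\bar\lambda\tau^{3/4})$. By (G2) and (\ref{eq:abel}), replacing $\hat v_{i,t}$ by $v_{i,t}$ in $\sum_{t\in I_o}\langle\hat v_{i,t},x_{i,t}-z_i\rangle$ costs $\mathcal O(\bar\lambda\Theta)$, simultaneously for all $z_i$. There are $\mathcal O(\tau^{3/4})$ scan rounds, and $\|v_t\|\leq2M\lambda_t$. The argument of Appendix~\ref{ap:lin} therefore yields
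\[
\sum_{t\in I}\langle v_{i,t},x_{i,t}-z_i\rangle\leq\mathcal O(\bar\lambda\tau^{3/4}\ln^2\tau),
\]
with a constant depending only on $n,N,D,M,R$.

Apply the convexity inequalities from the proof of Theorem~\ref{thm1} at each $x'\in\mathcal B_t$, and average. By Lipschitz continuity, (\ref{eq:cvx}) holds with $\hat x_t$ on its right side, up to an error $\mathcal O(\lambda_t\delta)$. For a common feasible point $z$, one similarly obtains
\[
\langle v_t,x_t-z\rangle\geq-MR+\lambda_th_t(\hat x_t)-\mathcal O(\lambda_t\delta),
\]
and in this case take $E=-MR|I|$. The errors sum to $\mathcal O(\bar\lambda\tau^{3/4})$. For large enough $C_1$, inequality (\ref{eq:E}) follows as before. It bounds the regret in the epoch by $B\omega(\tau)/3$ and the violation by $\mathcal O(B\log\tau)$. Summing over the epochs gives the stated bounds.

{\em Convergence.} The mesh is $\mathcal O(\tau^{-1/(8n)})$. By (G1), Assumption~\ref{as2} and uniform continuity of the limit data, the scan errors tend to zero almost surely. Fix $k\geq1$, and let $(U,b)$ be pushed to level $k$ in a sufficiently late epoch. It is sound, and by Lemma~\ref{lem:scan}(b) no later scan pops it.

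By (\ref{eq:in}), (\ref{eq:bd}), Lemma~\ref{lem:res} and uniform continuity, the following hold in all later rounds, for all $x\in\partial U$ and all $x'\in X$ within $R\delta$ of $x$:
\[
\psi_t(x',b(x))\leq-\tfrac34\theta_k,\quad h_t(x')\leq2\kappa\theta_k,\quad MR\delta\leq\tfrac14\theta_k.
\]
How late the epoch must be depends on $k$, but not on the trap. The vectors $b(x)-x'$ and $\nu=b(x)-x$ differ by at most $R\delta$. Hence (\ref{eq:F}) and (\ref{eq:xi}) hold for this $\nu$, with $F_t$, $h_t$ and $\xi_t$ evaluated at $x'$. As in Appendix~\ref{ap:perm}, $\langle F_t(x')+\lambda_t\xi_t(x'),\nu\rangle\leq0$.

Averaging over $\mathcal B_t$ and using (\ref{eq:steer}) shows that $s_t$ has nonpositive conditional mean in every ordinary round played under this trap. By (G2), every interval sum of $s_t/\lambda_t$ over such rounds is at most $\Theta$. So no alarm pops the trap.

Property (P) therefore holds almost surely. The rest of the proof of Theorem~\ref{thm2} uses only (P), Lemmas~\ref{lem:res} and~\ref{lem:scan}, and the vanishing of scan errors and meshes. It gives $\dist(x_t,S_0)\to0$. Since $\|\hat x_t-x_t\|\leq R\delta\to0$, the proof is complete. \hfill$\blacksquare$

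\end{document}
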